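\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LDD}{L_2(\mathcal{D}\times\mathcal{D})}
\newcommand{\HS}{\mathrm{HS}}

\title{\bf A short convergence proof for covariance-based rational approximations of fractional SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian random fields that solve a fractional equation $L^\beta u=\mathcal{W}$, with $L$ an elliptic operator and $\mathcal{W}$ white noise, are standard models in spatial statistics. Bolin, Simas and Xiong approximated the covariance operator $L^{-2\beta}$ by finite elements and a rational function, and proved a rate of convergence for the covariance function. Their proof passes through fractional Sobolev spaces and finite element estimates for fractional powers. We prove the same result without either tool. The finite element part is reduced to the textbook error estimate for $L^{-1}$ by one inequality for compact operators, which follows from Parseval's identity. A single argument covers all $\beta>d/4$ and both Dirichlet and Neumann boundary conditions. It also removes the loss of $\varepsilon$ in the rate, up to a logarithm at one value of $\beta$.
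\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical computations with a Gaussian random field become much cheaper when the field can be approximated by one with a sparse precision matrix. The stochastic partial differential equation (SPDE) approach of \citet{lindgren2011} obtains such approximations by applying the finite element method (FEM) to
\begin{equation}\label{eq:spde}
L^\beta u=\mathcal{W}\quad\text{in }\D\subset\mathbb{R}^d.
\end{equation}
Here $L$ is elliptic of second order, $\mathcal{W}$ is Gaussian white noise, and $2\beta$ is an integer. General exponents $\beta>d/4$ can be handled by rational approximation \citep{bk2020}. \citet{bsx} applied the rational approximation to the covariance operator $L^{-2\beta}$. Their main theoretical result, their Proposition~2, bounds the $L_2$-error of the covariance function in terms of the mesh width $h$ and the rational degree $m$.

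Nearly all of the work in that proof concerns the FEM error. The covariance error is split into two products of fractional powers, which are estimated with Theorem~1 of \citet{cox}. That theorem extends the analysis of \citet{bonito}, which is based on an integral representation of the fractional power. To use it, one has to compare the domains of the powers of $L$ with fractional Sobolev spaces. For Neumann conditions, \citet{bsx} establish this comparison by interpolation theory and then appeal to the proof of \citet{cox}.

Related estimates have appeared since. On metric graphs, \citet{bkks} also deduce the covariance rate from an estimate for the deterministic fractional problem. In the same setting, \citet[Lemma~12]{brs} obtain deterministic estimates without loss of $\varepsilon$ from the non-fractional estimate and the Balakrishnan integral. \citet{abs} analyze mass lumping, taking the covariance rate of the Galerkin method as an input.

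The purpose of this paper is to prove the result of \citet{bsx} directly, with no fractional Sobolev spaces, no interpolation of spaces and no integral representations. We expand the error in the exact and the discrete eigenbases simultaneously. This expansion is classical. It appears in \citet{hw}, and it underlies the Birman--Solomyak inequality $\|f(A)-f(B)\|_{\HS}\le \mathrm{Lip}(f)\|A-B\|_{\HS}$ for the Hilbert--Schmidt norm; see \citet{kittaneh} and, for the computation closest to ours, \citet[Proposition~2.4]{bach}. That inequality does not give the required rate. The step we add is to group the terms of the expansion according to the larger of the two eigenvalues. The rational part of the error is treated as in \citet{bsx}, using the scalar approximation theorem of \citet{stahl}.

Section~\ref{sec:overview} explains the idea. Section~\ref{sec:model} describes the model and states the FEM estimate, and Section~\ref{sec:rational} states the main result and a refinement. A short discussion follows in Section~\ref{sec:discussion}. Appendix~\ref{app:notation} lists the classical results that we quote, Appendix~\ref{app:proofs} contains the whole proof of the main result, and Appendix~\ref{app:sharp} proves the refinement.

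\section{Overview of the proof strategy}\label{sec:overview}

Let $T=L^{-1}$, let $T_h$ be its Galerkin approximation, and put $s=2\beta$. The FEM error of the covariance function equals $\|T^s-T_h^s\|_{\HS}$. The standard theory gives $\|T-T_h\|\le\delta$ in the operator norm, with $\delta$ of order $h^2$.

If $T$ and $T_h$ had the same eigenvectors, we would only have to compare numbers. A pair of eigenvalues, the larger of which is $x$, would differ by at most $\min\{x,\delta\}$. It would therefore contribute at most a constant times
\begin{equation}\label{eq:g}
g(x)=x^{2s-2}\min\{x,\delta\}^2
\end{equation}
to the squared error. Lemma~\ref{lem:key} in Appendix~\ref{app:proofs} shows that the resulting bound holds whatever the eigenvectors are: up to a constant, the squared error is at most the sum of $g$ over the positive eigenvalues of $T$ and $T_h$. The $j$th eigenvalue of either operator is $O(j^{-2/d})$, so it only remains to sum a series of powers of $j$.

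\section{The model and its FEM approximation}\label{sec:model}

Throughout, $d\in\{1,2,3\}$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of the real space $L_2(\D)$. The setting is that of \citet{bsx}.

\subsection{Model assumptions}

\begin{assumption}\label{ass:domain}
The set $\D\subset\mathbb{R}^d$ is the interior of a bounded convex polytope.
\end{assumption}

\begin{assumption}\label{ass:operator}
We have $Lu=-\nabla\cdot(\boldsymbol{H}\nabla u)+\kappa^2u$, where $\kappa\in L_\infty(\D)$ and the matrix field $\boldsymbol{H}$ is Lipschitz, symmetric and uniformly positive definite on $\overline{\D}$. The boundary condition is homogeneous, of Dirichlet or Neumann type. In the Neumann case, $\kappa\ge\kappa_0$ almost everywhere for some $\kappa_0>0$.
\end{assumption}

Put $V=H_0^1(\D)$ in the Dirichlet case and $V=H^1(\D)$ in the Neumann case. Then $L$ is the operator associated with the symmetric, bounded and coercive form
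\[
a_L(u,v)=(\boldsymbol{H}\nabla u,\nabla v)+(\kappa^2u,v),\qquad u,v\in V.
\]
Since $V$ is compactly embedded in $L_2(\D)$, the operator $L$ has an orthonormal basis of eigenfunctions $e_j$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. For $\beta>d/4$, the solution of \eqref{eq:spde} has the covariance function
\[
\varrho^\beta(x,y)=\sum_{j=1}^\infty\lambda_j^{-2\beta}e_j(x)e_j(y).
\]
The series converges in $\LDD$ by Lemma~\ref{lem:fem} in Appendix~\ref{app:proofs}.

\subsection{Finite element approximation}

\begin{assumption}\label{ass:mesh}
The triangulations $(\mathcal{T}_h)_{h\in(0,1)}$ of $\overline{\D}$ are quasi-uniform: for a fixed $K>0$, every simplex of $\mathcal{T}_h$ has diameter at most $h$ and contains a ball of radius $Kh$. The space $V_h$ consists of the continuous functions in $V$ that are affine on each simplex, and its dimension is $n_h\ge1$.
\end{assumption}

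We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\D$, $\boldsymbol{H}$, $\kappa$, $K$, $\beta$ and, where it occurs, $\varepsilon$. In particular, $C$ never depends on $h$, $m$ or $j$.

Define $L_h:V_h\to V_h$ by $(L_hu,v)=a_L(u,v)$ for $u,v\in V_h$. Denote its eigenvalues by $\lambda_{1,h}\le\dots\le\lambda_{n_h,h}$ and its $L_2(\D)$-orthonormal eigenfunctions by $e_{j,h}$. The FEM approximation of $\varrho^\beta$ is
\[
\varrho_h^\beta(x,y)=\sum_{j=1}^{n_h}\lambda_{j,h}^{-2\beta}e_{j,h}(x)e_{j,h}(y).
\]
The next estimate is due to \citet{cox} for Dirichlet conditions and to \citet[Proposition~1]{bsx} for Neumann conditions. Our proof is in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:fem}
Suppose that Assumptions \ref{ass:domain}--\ref{ass:mesh} hold, and let $\beta>d/4$ and $\varepsilon>0$. Then, for all $h\in(0,1)$,
\[
\|\varrho^\beta-\varrho_h^\beta\|_{\LDD}\lesssim h^{\min\{4\beta-d/2-\varepsilon,\,2\}}.
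\]
\end{proposition}

\section{Rational approximation}\label{sec:rational}

Write $2\beta=\lfloor2\beta\rfloor+\{2\beta\}$ for the decomposition into integer and fractional parts. For $m\in\mathbb{N}$, let $\mathcal{R}_m$ be the set of real rational functions whose numerator and denominator have degree at most $m$. Let $r_{h,m}\in\mathcal{R}_m$ be a best uniform approximation of $x^{\{2\beta\}}$ on $J_h=[\lambda_{n_h,h}^{-1},\lambda_{1,h}^{-1}]$. The covariance-based rational approximation replaces $L_h^{-2\beta}$ by $L_h^{-\lfloor2\beta\rfloor}r_{h,m}(L_h^{-1})$, whose kernel is
\[
\varrho_{h,m}^\beta(x,y)=\sum_{j=1}^{n_h}\lambda_{j,h}^{-\lfloor2\beta\rfloor}\,r_{h,m}(\lambda_{j,h}^{-1})\,e_{j,h}(x)e_{j,h}(y).
\]
We can now state the main result, which is Proposition~2 of \citet{bsx}. It is also proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{ass:domain}--\ref{ass:mesh} hold, and let $\beta>d/4$ and $\varepsilon>0$. Then, for all $h\in(0,1)$ and $m\in\mathbb{N}$,
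\begin{equation}\label{eq:main}
\|\varrho_{h,m}^\beta-\varrho^\beta\|_{\LDD}\lesssim h^{\min\{4\beta-d/2-\varepsilon,\,2\}}+\mathbf{1}_{2\beta\notin\mathbb{N}}\,h^{-d/2}e^{-2\pi\sqrt{\{2\beta\}m}}.
\end{equation}
\end{proposition}

Both terms in \eqref{eq:main} improve if the sums in the proof are estimated a little more carefully. This is done in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Suppose that Assumptions \ref{ass:domain}--\ref{ass:mesh} hold, and let $\beta>d/4$. In Propositions \ref{prop:fem} and \ref{prop:main}, the term $h^{\min\{4\beta-d/2-\varepsilon,2\}}$ can be replaced by
\[
\begin{cases}
h^{4\beta-d/2}, & \text{if } 4\beta-d/2<2,\\
h^2(1+|\log h|)^{1/2}, & \text{if } 4\beta-d/2=2,\\
h^2, & \text{if } 4\beta-d/2>2.
\end{cases}
\]
If $2\beta>1$, which is automatic for $d\ge2$, the factor $h^{-d/2}$ in \eqref{eq:main} can also be omitted.
\end{proposition}

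\section{Discussion}\label{sec:discussion}

We have shown that the FEM rate for the covariance function follows from two properties of the non-fractional problem. The difference $T-T_h$ is nonnegative with norm $O(h^2)$, and $T_h$ has rank $O(h^{-d})$. The domain, the coefficients and the boundary condition matter only for verifying these properties. The argument therefore applies to any other discretization that has them.

The proof relies on Parseval's identity, and so is tied to the $\LDD$-norm. It does not give the supremum-norm and Sobolev-norm estimates of \citet{cox}. Like the original result, it concerns the method without mass lumping, for which we refer to \citet{abs}.

\appendix

\section{Notation and classical results}\label{app:notation}

For an operator $A$, we write $\|A\|$ for the operator norm and $\|A\|_{\HS}^2=\sum_j\|Au_j\|^2$, where $(u_j)$ is any orthonormal basis. The Hilbert--Schmidt norm of an integral operator on $L_2(\D)$ equals the $\LDD$-norm of its kernel. Let $\Pi_h$ be the orthogonal projection of $L_2(\D)$ onto $V_h$, and set
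\[
T=L^{-1},\qquad T_h=L_h^{-1}\Pi_h.
\]
These operators are compact, self-adjoint and nonnegative on $L_2(\D)$. Their positive eigenvalues are $\lambda_j^{-1}$ and $\lambda_{j,h}^{-1}$, and $T^{2\beta}$ and $T_h^{2\beta}$ have the kernels $\varrho^\beta$ and $\varrho_h^\beta$.

Beyond elementary Hilbert space theory, we use three published results. All three are also quoted in the proof of \citet{bsx}.

\begin{itemize}
\item[(C1)] \emph{Regularity on convex domains.} Under Assumptions \ref{ass:domain} and \ref{ass:operator}, $Tf\in H^2(\D)$ and $\|Tf\|_{H^2(\D)}\lesssim\|f\|$ for all $f\in L_2(\D)$. See \citet[Theorems 3.2.1.2 and 3.2.1.3]{grisvard}. To apply these theorems, move $\kappa^2Tf$ (Dirichlet) or $(\kappa^2-1)Tf$ (Neumann) to the right-hand side. The norm bound follows from the closed graph theorem.

\item[(C2)] \emph{Approximation by piecewise affine functions.} Under Assumption \ref{ass:mesh}, $\inf_{v\in V_h}\|w-v\|_{H^1(\D)}\lesssim h\|w\|_{H^2(\D)}$ for all $w\in V\cap H^2(\D)$. See \citet[Theorem 3.2.1]{ciarlet}.

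\item[(C3)] \emph{Rational approximation of $x^\alpha$.} For $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for every $m\in\mathbb{N}$, some $R_m\in\mathcal{R}_m$ satisfies $|x^\alpha-R_m(x)|\le C_\alpha e^{-2\pi\sqrt{\alpha m}}$ on $[0,1]$. See \citet[Theorem~1]{stahl}.
\end{itemize}

\section{Proofs of Propositions \ref{prop:fem} and \ref{prop:main}}\label{app:proofs}

We start with the inequality announced in Section~\ref{sec:overview}.

\begin{lemma}\label{lem:key}
Let $A$ and $B$ be compact, self-adjoint, nonnegative operators on a real separable Hilbert space, with eigenvalues $(a_j)$ and $(b_k)$ counted with multiplicity. Let $\|A-B\|\le\delta$ and $s>0$, put $c=\max\{1,s\}$, and define $g$ by \eqref{eq:g}. Then
\[
\|A^s-B^s\|_{\HS}^2\le c^2\sum_{j:\,a_j>0}g(a_j)+c^2\sum_{k:\,b_k>0}g(b_k).
\]
\end{lemma}

\begin{proof}
Choose orthonormal bases $(u_j)$ and $(v_k)$ of the whole space with $Au_j=a_ju_j$ and $Bv_k=b_kv_k$, and put $w_{jk}=(u_j,v_k)^2$. For every $t>0$ we have $((A^t-B^t)u_j,v_k)=(a_j^t-b_k^t)(u_j,v_k)$. Parseval's identity therefore gives
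\begin{equation}\label{eq:double}
\|A^s-B^s\|_{\HS}^2=\sum_{j,k}(a_j^s-b_k^s)^2w_{jk}
\end{equation}
and, for each $j$,
\begin{equation}\label{eq:rows}
\sum_kw_{jk}=1,\qquad \sum_k(a_j-b_k)^2w_{jk}=\|(A-B)u_j\|^2\le\delta^2.
\end{equation}
If $0\le b<a$, then $a^s-b^s\le c\,a^{s-1}(a-b)$. This follows from the mean value theorem when $s\ge1$, and from $b^s\ge a^{s-1}b$ when $s<1$. Hence, for each $j$ with $a_j>0$,
\begin{align*}
\sum_{k:\,b_k<a_j}(a_j^s-b_k^s)^2w_{jk}
&\le c^2a_j^{2s-2}\sum_{k:\,b_k<a_j}(a_j-b_k)^2w_{jk}\\
&\le c^2a_j^{2s-2}\min\{a_j^2,\delta^2\}=c^2g(a_j),
\end{align*}
where the second inequality uses \eqref{eq:rows} and $0<a_j-b_k\le a_j$. Summing over $j$ bounds the terms of \eqref{eq:double} with $b_k<a_j$. Exchanging $A$ and $B$ bounds the terms with $a_j<b_k$, and the remaining terms are zero.
\end{proof}

The second lemma is standard. It consists of the Aubin--Nitsche estimate and one half of Weyl's law, and we include the proof for completeness.

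\begin{lemma}\label{lem:fem}
Under Assumptions \ref{ass:domain}--\ref{ass:mesh}, we have $\|T-T_h\|\le C_0h^2$ with $C_0$ independent of $h$. Moreover, $\lambda_j^{-1}\lesssim j^{-2/d}$ for all $j$, and $\lambda_{j,h}^{-1}\le\lambda_j^{-1}$ for $j\le n_h$.
\end{lemma}

\begin{proof}
For $v\in V_h$ we have $a_L(T_hf,v)=(f,v)=a_L(Tf,v)$, so $T_hf$ is the $a_L$-orthogonal projection of $Tf$ onto $V_h$. With $z=(T-T_h)f$, (C2) and (C1) give
\[
(f,z)=a_L(Tf,z)=a_L(z,z)=\min_{v\in V_h}a_L(Tf-v,Tf-v)\le C_0h^2\|f\|^2.
\]
Thus the self-adjoint operator $T-T_h$ satisfies $0\le T-T_h\le C_0h^2I$. This proves the norm bound and, by the min-max principle, that $\lambda_{j,h}^{-1}\le\lambda_j^{-1}$.

If $j>n_h$, the span of $e_1,\dots,e_j$ contains a unit vector $f$ orthogonal to $V_h$. Then $T_hf=0$, so $\lambda_j^{-1}\le(Tf,f)\le C_0h^2$. Comparing volumes in Assumption~\ref{ass:mesh} shows that $n_h\le C_1h^{-d}$. For $j>2C_1$ we may therefore take $h=(2C_1/j)^{1/d}$, which gives $\lambda_j^{-1}\lesssim j^{-2/d}$. For $j\le 2C_1$ it suffices that $\lambda_j^{-1}\le\lambda_1^{-1}$.
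\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fem}]
Put $s=2\beta$ and $\delta=C_0h^2$. For $0\le\theta\le1$ we have $\min\{x,\delta\}\le\delta^\theta x^{1-\theta}$, and so
\begin{equation}\label{eq:theta}
g(x)\le\delta^{2\theta}x^{2(s-\theta)},\qquad x>0.
\end{equation}
Since $h<1$, decreasing $\varepsilon$ only strengthens the claim. We may thus assume that $\theta=\min\{s-d/4-\varepsilon/2,\,1\}$ is positive. Lemma~\ref{lem:key} with $A=T$ and $B=T_h$, followed by \eqref{eq:theta} and Lemma~\ref{lem:fem}, gives
\[
\|\varrho^\beta-\varrho_h^\beta\|_{\LDD}^2=\|T^s-T_h^s\|_{\HS}^2\lesssim h^{4\theta}\sum_{j=1}^\infty j^{-4(s-\theta)/d}.
\]
The series converges because $s-\theta>d/4$. As $2\theta=\min\{4\beta-d/2-\varepsilon,2\}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Proposition~\ref{prop:fem} and the triangle inequality, it suffices to estimate $\varrho_{h,m}^\beta-\varrho_h^\beta$. Put $\alpha=\{2\beta\}$. If $\alpha=0$, then $r_{h,m}=1$ on $J_h$ and the difference vanishes.

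Let $\alpha>0$. By Lemma~\ref{lem:fem}, $J_h\subset[0,\lambda_1^{-1}]$. Comparing $r_{h,m}$ with the function $\lambda_1^{-\alpha}R_m(\lambda_1x)$ from (C3) shows that $|r_{h,m}(x)-x^\alpha|\lesssim e^{-2\pi\sqrt{\alpha m}}$ on $J_h$. The functions $e_{j,h}(x)e_{j,h}(y)$ are orthonormal in $\LDD$, so
\begin{equation}\label{eq:rational}
\|\varrho_{h,m}^\beta-\varrho_h^\beta\|_{\LDD}^2\lesssim e^{-4\pi\sqrt{\alpha m}}\sum_{j=1}^{n_h}\lambda_{j,h}^{-2\lfloor2\beta\rfloor}.
\end{equation}
The sum is at most $n_h\lambda_1^{-2\lfloor2\beta\rfloor}\lesssim h^{-d}$, which proves \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

If $4\beta-d/2>2$, the FEM bound is Proposition~\ref{prop:fem} with a small $\varepsilon$. Suppose that $4\beta-d/2\le2$, that is, $s=2\beta\le1+d/4$. We repeat the proof of Proposition~\ref{prop:fem}, now using \eqref{eq:theta} with $\theta=\min\{s,1\}$ for the eigenvalues of index $j\le h^{-d}$, and $g(x)\le x^{2s}$ for the others. With $p=4(s-\theta)/d\in[0,1]$, this gives
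\[
\|\varrho^\beta-\varrho_h^\beta\|_{\LDD}^2\lesssim h^{4\theta}\sum_{j\le h^{-d}}j^{-p}+\sum_{j>h^{-d}}j^{-4s/d}.
\]
The second term is $O(h^{4s-d})$, since $4s/d>1$. If $s<1+d/4$, then $p<1$ and the first term is $O(h^{4\theta-d(1-p)})=O(h^{4s-d})$. If $s=1+d/4$, then $\theta=p=1$ and $4s-d=4$, and the first term is $O(h^4(1+|\log h|))$. Taking square roots gives the stated rates.

Finally, if $2\beta>1$, Lemma~\ref{lem:fem} bounds the sum in \eqref{eq:rational} by a constant times $\sum_{j\ge1}j^{-4/d}$. This is finite because $d\le3$, so the factor $h^{-d/2}$ does not arise. \qed

\end{document}
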